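# Provably correct single-seed Brownian paths with optimal seed length

Claude

*Autonomous unpublished manuscript*

## Abstract

The Virtual Brownian Tree (VBT) produces a Brownian path and its time integrals from one short seed. Its correctness proof treats pseudorandom numbers as independent Gaussians, which no finite seed can supply. We remove this idealisation, without any cryptographic assumption.

We construct an explicit VBT whose seed has $O(d\log(1/\varepsilon))$ bits and which reproduces, to accuracy $\varepsilon$, the terminal law of every uniformly elliptic Stochastic Differential Equation (SDE) with bounded analytic coefficients and $d$-dimensional noise. The noise need not commute, and the generator does not depend on the equation. The seed length is optimal up to an absolute constant factor as $\varepsilon\to0$.

For a class of additive-noise equations which includes underdamped Langevin dynamics of interacting particles, we show that $O(\log(1/\varepsilon)+\log\log d)$ bits suffice for expectations of analytic observables. This is also optimal, and it gives a deterministic algorithm which uses only $(\varepsilon^{-1}\log d)^{O(1)}$ trajectories.

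## 1 Introduction

In this paper we determine how many random bits a Brownian path needs in order to drive an SDE correctly, and we build generators which attain this number up to a constant factor.

The VBT of Li et al. [LWCD20] is a deterministic map from seeds to paths, which can be queried in any order. Jelinčič, Foster and Kidger [JFK24] extended it to the time integrals used by high order solvers. They proved that its output has the correct joint distribution, provided that the nodes of the tree receive independent Gaussians.

However, an $s$-bit seed gives at most $2^s$ paths. The 2-Wasserstein distance between their law and Wiener measure on $L^2[0,1]$ is then at least of order $s^{-1/2}$ [LP02]. So the law of the whole path cannot justify a short seed. What a simulation reports is the solution of an SDE, and we show that its error can be *exponentially* small in $s$.

- For analytic elliptic equations, one explicit generator has error $O(2^{-cs/d})$ in the law of the solution, where $c>0$ is absolute. No generator improves on the order $2^{-s/d}$ (Theorem 4.1).
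- For additive noise, which may be degenerate, the error in expectations is $O(2^{-cs})$ once $s$ exceeds a multiple of $\log\log d$. The constants do not depend on the dimension (Theorem 5.1).

To our knowledge these are the first explicit generators with logarithmic seed length for nonlinear SDEs. Enumerating the seeds gives equal-weight cubature formulae on Wiener space with polynomially many paths in $1/\varepsilon$. The results are asymptotic, and our constants are far too large to certify a 64-bit seed.

The tree is central to the proof. Regard the path as a function of its random bits, and measure such functions by the $\ell^1$ norm of their Fourier coefficients. If $2^n$ increments are generated chronologically, the endpoint has norm at least of order $2^{n/2}$. In a tree of depth $n$, the increments and even the space-space Lévy areas have norm polynomial in $n$. This lets us solve the differential equation inside the Fourier algebra.

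### 1.1 Structure of this paper

Section 2 gives definitions and earlier work. Section 3 estimates paths and their iterated integrals as functions of bits. Section 4 describes the generator and proves the result for elliptic equations. Section 5 treats additive noise in high dimension. Two proofs are deferred to Appendix A.

## 2 Related Work and Theoretical Background

**SDE simulation.** Consider the Stratonovich equation in $\mathbb R^m$

$$dX_t=V_0(X_t)\,dt+\sum_{i=1}^dV_i(X_t)\circ dW^i_t,\qquad X_0=x_0,\quad t\in[0,1],\tag{1}$$

and write $\sigma=(V_1,\dots,V_d)$. For a piecewise smooth path $w$, let $X(w)$ solve the ODE obtained by replacing $W$ with $w$.

**Definition 2.1 (Generator).** A *generator* with seed length $s$ maps $\{0,1\}^s$ to piecewise smooth paths. It is *explicit* if each query can be answered from the seed in time polynomial in $s$ and $d$. We write $\tilde{\mathbb E}$ for the average over seeds.

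We treat real arithmetic and Gaussian quantiles as exact. Since $w$ does not depend on the queries, our bounds pass by the triangle inequality to any solver which approximates $X(w)$, adaptive or not.

**Quantisation and cubature.** The random bit algorithms of Giles, Hefter, Mayer and Ritter [GHMR19a, GHMR19b] handle all Lipschitz path functionals, using a number of bits polynomial in $1/\varepsilon$. Iterated cubature on Wiener space [LV04] needs exponentially many paths in the number of steps; see [KCF26] for recent high-degree formulae. Recombination [LL12] reduces this number, but the surviving paths depend on the equation. A stored Monte Carlo sample has polynomial size, but is not explicit. Tree constructions have long been used in quasi-Monte Carlo [MC96].

**Pseudorandom generators.** The generators for small-space computation [Nis92, INW94] can be applied to a solver whose state is rounded. For the Euler scheme with Lipschitz coefficients, they give $O(\log^2(1/\varepsilon))$ bits in fixed dimension. Higher order schemes need fewer steps, but the seed length always contains the product $\log(\text{steps})\cdot\log(1/\varepsilon)$.

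We borrow several ideas from this literature. They are sandwiching by functions of small Fourier norm [Baz09], truncated expansions of products [GKM18], and adding true noise to a weak generator [HLV18]. Exponential sums were used to integrate absolutely convergent Fourier series in [Dic14]. The analytic continuation in Section 5 follows Barvinok's interpolation method [Bar16].

### 2.1 The Virtual Brownian Tree

The increment $W$, space-time Lévy area $H$ and space-time-time Lévy area $K$ of an interval are multiples of the Wiener integrals of its first three Legendre polynomials [FLO20]. The midpoint rule of [JFK24] computes these quantities on both halves of the interval from three new Gaussians per coordinate. After normalisation, this rule is an orthogonal map.

We stop the tree at depth $n$ and interpolate on each leaf by the conditional mean, which is a cubic. The resulting path satisfies

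$$\dot w=\sum_\nu Z_\nu\psi_\nu,\tag{2}$$

where the $Z_\nu$ are the normalised scalar inputs. We use the following facts.

- The $\psi_\nu$ are orthonormal in $L^2$, and each has one nonzero coordinate.
- Each $\psi_\nu$ belongs to a tree interval $J$, is supported there, and satisfies $|\psi_\nu|\le C|J|^{-1/2}$. At most six per coordinate belong to the same $J$.
- All have integral zero, except those giving the increment of the root.
- Those needed to reach depth $l$ span the piecewise quadratics on the $2^l$ intervals of that depth.

### 2.2 Small-bias bits

Let $\mathcal A$ be the algebra of complex functions on $\{0,1\}^N$, with norm $\|f\|_{\mathcal A}=\sum_S|\hat f(S)|$, where $\hat f(S)$ are the Walsh–Fourier coefficients. This norm is submultiplicative and dominates the supremum norm. The indicator of a subcube has norm 1.

Random bits are *$\delta$-biased* if every nonconstant character has expectation at most $\delta$ in modulus. Writing $\mathbb E$ for expectation under uniform bits, we then have

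$$|\tilde{\mathbb E}f-\mathbb Ef|\le\delta\|f\|_{\mathcal A}.\tag{3}$$

We use two constructions from [NN93, AGHP92].

**(B1)** For uniform $a,b\in\mathbb F_{2^\ell}$, the inner products $\langle a^i,b\rangle \bmod 2$, $0\le i<N$, are $N2^{-\ell}$-biased.

**(B2)** If only characters of at most $k$ bits must have bias at most $\delta$, then $O(\log(k/\delta)+\log\log N)$ seed bits suffice. Each output bit is computable in time polynomial in $k$, $\log N$ and $\log(1/\delta)$.

## 3 Brownian motion and Lévy area as functions of bits

In Sections 3 and 4 we assume the following.

**Assumption E.** For some $\varrho,\lambda>0$, the fields $V_0,\dots,V_d$ extend to bounded holomorphic functions on $\{|\operatorname{Im}y|_\infty<2\varrho\}$, and $\sigma\sigma^\top\ge\lambda I$ on $\mathbb R^m$.

Constants $C$ and $o(\cdot)$ terms may depend on $m$, $d$ and these bounds, but on nothing else. In the lemmas and proofs, $n$ is sufficiently large in terms of the same data.

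### 3.1 Gaussian coefficients

Split $\mathbb R$ into $2^j$ intervals of equal standard Gaussian mass, labelled in increasing order by $u\in\{0,1\}^j$. Let $q_j(u)$ be the Gaussian mean on the interval labelled $u$. Unless stated otherwise, each coefficient in (2) is $Z=q_{4n}(u)$, computed from its own $4n$ bits. Let $Z^\circ$ be $Z$ rounded to $n^{-2}\mathbb Z$.

**Lemma 3.1.** If $G$ is standard Gaussian and $u$ labels its interval, then $\|G-q_j(u)\|_{L^2}\le C2^{-j/2}$ with $C$ absolute. Moreover,

$$|Z|\le3\sqrt n,\qquad \|Z\|_{\mathcal A},\ \|Z^\circ\|_{\mathcal A}\le n^2,\qquad \sum_a\|\mathbf 1_{Z^\circ=a}\|_{\mathcal A}\le n^4.$$

*Proof.* At the quantile $p\le1/2$, the Gaussian density is at least a constant times $p$. So the $i$-th interval from either end has length at most $C/(i-1)$ for $i\ge2$. The conditional variance on the two end intervals is at most 1. Summing proves the first claim.

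By Jensen's inequality, the mean of $G$ on an event of probability $p$ is at most $\sqrt{2\ln(1/p)}$. This bounds $|Z|$.

An initial segment of $\{0,1\}^{4n}$ is a disjoint union of at most $4n$ subcubes. Hence a monotone function $f$ of $u$ has norm at most $(8n+1)\sup|f|$, and its level sets have norm at most $8n$. Both $Z$ and $Z^\circ$ are monotone, and $Z^\circ$ takes $O(n^{5/2})$ values. ∎

### 3.2 The Fourier norm of Lévy area

Let $\mathcal B$ denote either $\mathbb C$ or $\mathcal A$. Vectors over $\mathcal B$ carry the Euclidean norm of the norms of their entries. An $\mathcal A$-valued path is simply a family of complex paths indexed by bit strings. For a path $x$ and $J=[a,b]$, write

$$x_J=x_b-x_a,\qquad x_J^{(2)}=\int_a^b(x_t-x_a)\otimes dx_t.$$

**Definition 3.2 (Size).** A piecewise smooth $\mathcal B$-valued path has *size $r$* on a tree interval $I$ if every tree interval $J\subseteq I$ satisfies

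$$\|x_J\|\le r_J,\qquad\|x^{(2)}_J\|\le r_J^2,\qquad\text{where } r_J=r\,(|J|/|I|)^{2/5},$$

and $\int_J\|\dot x\|\,dt\le r_J$ when $J$ is a leaf.

A subinterval of $J$ is a union of at most two tree intervals per level and parts of two leaves. So the oscillation of $x$ on $J$ is at most $Cr_J$. Integration by parts then shows that adding a path with derivative bounded by $r/|I|$ gives a path of size $Cr$.

**Lemma 3.3.** Let $I$ lie at least $n/2$ levels above the leaves. Let $\beta_t=\sum_\nu Z_\nu\int_0^t\psi_\nu$, summed over any set of $\psi_\nu$ with integral zero and support in $I$.

(a) As an $\mathcal A$-valued path, $\beta$ has size $n^3|I|^{1/2}$.

(b) There is a function $N_I\ge0$ of the bits of $\beta$ such that, for each bit string, $\beta$ has size $C(1+N_I)|I|^{1/2}$. It satisfies

$$\|N_I^{12}\|_{\mathcal A}\le n^{31},\qquad \mathbb EN_I^{12p}\le(Cp)^{6p}\quad(p\ge1).$$

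*Proof.* (a) At each level, only the intervals $J$ containing $t$ or $t'$ contribute to $\beta_t-\beta_{t'}$. Each contributes at most $Cn^2\min(|J|^{1/2},|t-t'||J|^{-1/2})$ to the norm. Summing over levels gives

$$\|\beta_t-\beta_{t'}\|_{\mathcal A}\le Cn^2|t-t'|^{1/2}.$$

Similarly $\|\dot\beta\|_{\mathcal A}\le Cn^2|J|^{-1/2}$ on a leaf $J$. If $J$ has halves $J_-$ and $J_+$, Chen's relation reads

$$\beta^{(2)}_J=\beta^{(2)}_{J_-}+\beta^{(2)}_{J_+}+\beta_{J_-}\otimes\beta_{J_+}.$$

Iterate it down to the leaves. Each of at most $n+1$ levels contributes $Cn^4|J|$, so $\|\beta_J^{(2)}\|_{\mathcal A}\le Cn^5|J|$.

(b) Define

$$N_I^{12}=|I|^{-6}\sum_{J\subseteq I}\Big(\frac{|I|}{|J|}\Big)^{24/5}\Big(\sum_i(\beta^i_J)^{12}+\sum_{i,j}(\beta_J^{(2),ij})^6\Big).$$

This controls the increments and iterated integrals in Definition 3.2. The condition on leaves holds because $n^22^{-n/20}\to0$.

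Realise the bits as the labels of the Gaussian coefficients of a Brownian motion $W$. Given the bits of $\beta$, the conditional expectation of $W_J$ is $\beta_J$. For $i\ne j$, that of $W_J^{(2),ij}$ is $\beta_J^{(2),ij}$, by bilinearity and independence. Also $\beta^{(2),ii}_J=(\beta_J^i)^2/2$. Jensen's inequality and Gaussian hypercontractivity therefore bound the $L^p$ norm of the last bracket by $(Cp)^6|J|^6$. By the proof of (a), its $\mathcal A$-norm is at most $Cn^{30}|J|^6$. Both claims follow, since $\sum_l2^{l(1+24/5-6)}<\infty$. ∎

### 3.3 Solving the equation in the Fourier algebra

Let $\Omega_a$ be the set of $y\in\mathcal B^m$ at distance less than $a$ from a real constant vector. Expanding in power series about that vector shows that the $V_i$ and their derivatives are bounded on $\Omega_\varrho$. The bounds do not depend on the number of bits. The next lemma is a dyadic form of Davie's estimate [Dav08], proved in Appendix A.1.

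**Lemma 3.4.** There is $r_*>0$ with the following property. If a $\mathcal B^{d+1}$-valued path $x$ has size $r\le r_*$ on $I$, then the solution of $dy=\sum_{i=0}^dV_i(y)\,dx^i$ started at $y\in\Omega_{\varrho/2}$ stays in $\Omega_\varrho$ and ends at

$$y+\sum_{i=0}^d V_i(y)x_I^i+O(r^2).$$

## 4 Implementation

### 4.1 The generator

For $n\ge2$ put

$$D=\lceil n/\log_2n\rceil,\qquad h=1/D,\qquad v=n^{-3/2}.$$

We will often use that $n^D=2^{n+o(n)}$, whereas $C^D=2^{o(n)}$.

Divide $[0,1]$ into $D$ *blocks* of length $h$. Each block consists of a *long root* of length $h-v$, followed by a *short root* of length $v$. Each root carries a VBT of depth $n$. The increment of the $j$-th short root is written $\sqrt v\,\xi_j$.

> **Algorithm 1.** All seed bits used in steps 1–3 are distinct.
>
> 1. Consider the law on $n^{-3}\mathbb Z\cap[-2\sqrt n,2\sqrt n]$ with weights proportional to $e^{-x^2/2}$. For each of the $d$ coordinates, use $5n$ seed bits to sample $(\xi_1,\dots,\xi_{D-1})$, by inverting the lexicographic distribution function of the $(D-1)$-fold product of this law.
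> 2. Compute each coordinate of $\xi_D$ by applying $q_{4n}$ to $4n$ seed bits.
> 3. Compute every other coefficient by applying $q_{4n}$ to its own $4n$ bits from (B1), with $\ell=5010\,dn$. We call these the *hashed bits*.
> 4. To answer a query for $(W,H,K)$ at time $t$, descend the tree containing $t$ as in [JFK24], interpolate by the conditional mean, and add the preceding roots by Chen's relation.

The seed has $10029\,dn$ bits. There are at most $2^{10dn}$ hashed bits, so they have bias $\delta=2^{-5000dn}$. The inversion in step 1 can be done one entry at a time, and a query needs $O(dn)$ coefficients. Thus the generator is explicit.

### 4.2 Matching the true distribution

**Theorem 4.1 (Optimal seed length for elliptic SDEs).** Under Assumption E, the path $w$ of Algorithm 1 satisfies

$$\big|\tilde{\mathbb E}\,g(X_1(w))-\mathbb E\,g(X_1)\big|\le C\,2^{-n/30}$$

for all $n\ge2$, all $x_0$, and all 1-Lipschitz $g$ with $|g|\le1$.

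Conversely, for $X=W$ and any generator with seed length $s$, some such $g$ has error at least $c_d2^{-s/d}$, where $c_d>0$.

Thus $d\log_2(1/\varepsilon)-O(1)$ bits are necessary, and an absolute multiple of $d\log_2(1/\varepsilon)$ plus $O(1)$ bits are sufficient. Only the additive terms depend on the equation.

We cannot simply expand $g(X_1(w))$ in a power series, because $g$ is rough and the flow can have a large derivative. Instead we average over the $\xi_j$, which makes the transition kernel of each block nearly holomorphic in the remaining noise.

### 4.3 A single block

Fix a block, a point $x\in\mathbb R^m$ and an integer $1\le k\le D$. Let $M$ be the power of two with $k\le M<2k$. Let $J_1,\dots,J_M$ divide the long root into equal parts, and let $J_0$ be the short root.

A real path $c$ is *moderate* if it is cubic on each of $J_1,\dots,J_M$, constant on $J_0$, and

$$\int|\dot c|^2dt\le k(\log n)^{3/2}.$$

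A $\mathcal B$-valued triple $(y,\beta,e)$, consisting of a starting point and two piecewise smooth paths, is *admissible* if:

- $\|y-x\|\le h$ and $\|\dot e\|\le2$;
- $\beta$ vanishes at the endpoints of every $J_i$;
- $\beta$ has size $a_i|J_i|^{1/2}$ on $J_i$, where $\sum_{i=0}^Ma_i^2\le kn^{1/5}\log n$.

Let $\Phi(\xi)$ be the solution at the end of the block, started at $y$ and driven by the path with derivative $\dot c+\dot\beta+\dot e+v^{-1/2}\xi\mathbf 1_{J_0}$. Put $\Xi=n^{1/10}\sqrt k$.

**Lemma 4.2 (Smoothing).** Let $c$ be moderate. There is $\bar y\in\mathbb R^m$, determined by $x$ and $c$, such that the following hold for every admissible triple.

(a) $\Phi$ is holomorphic on $\|\xi\|<3\Xi$, with $\|\Phi'\|\le C\sqrt v$.

(b) The triple determines a function $\rho:\{\zeta\in\mathbb R^d:|\zeta|\le\Xi\}\to\mathcal B$ with $\|\rho(\zeta)\|\le Ce^{k-|\zeta|^2/4}$. It is holomorphic along holomorphic families of admissible triples. Its construction commutes with evaluation at a bit string.

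(c) If the triple is real, $\xi$ is standard Gaussian, and $u$ is measurable with $|u|\le1$, then

$$\Big|\mathbb E\,u(\Phi(\xi))-\int_{|\zeta|\le\Xi}u\big(\bar y+\sqrt v\,\sigma(\bar y)\zeta\big)\rho(\zeta)\,d\zeta\Big|\le n^{-k}.$$

The proof is in Appendix A.2.

Now let $T$ be the Markov operator of the block when its hashed bits are fixed and its $\xi$ is an exact standard Gaussian. For an operator $Q$ depending on the bits, $\|Q\|$ denotes its norm on bounded measurable functions, which is itself a function of the bits. We write $\|Q\|_{\mathcal A}$ for its norm on bounded measurable $\mathcal A$-valued functions. Both norms are submultiplicative, and $\|Q\|\le\|Q\|_{\mathcal A}$.

The part of (2) built from hashed bits decomposes on the block as $c+e+\beta$:

- $c$ is the part needed to reach $J_1,\dots,J_M$, with its $3dM\le6dk$ coefficients rounded to $Z^\circ$;
- $e$ has the coefficients $Z-Z^\circ$ on the same functions;
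- $\beta$ is the remainder.

Lemma 3.3 applies to $\beta$ on each $J_i$, and gives variables $N_0,\dots,N_M$ which depend on disjoint bits. Call the block *$k$-good* if $c$ is moderate and $\sum_iN_i^2\le4kn^{1/10}$.

Since $(M/h)^{1/2}\le2D$, we have $|\dot e|\le Cn^{-2}D$ and $\|\dot e\|_{\mathcal A}\le Cn^2D$. With Lemma 3.3, this gives two facts.

**(F1)** If the block is $k$-good, then $(x,z\beta,ze)$ is admissible over $\mathbb C$ for $|z|\le n^{1/20}$.

**(F2)** The triple $(x,z\beta,ze)$ is admissible over $\mathcal A$ for $|z|\le n^{-4}$.

The first will control the error of a Taylor polynomial in $z$, and the second its Fourier norm.

**Lemma 4.3 (Approximation of a block).** For $1\le k\le D$ there are an operator $T^{(k)}$ and a function $R^{(k)}\ge0$, depending only on the hashed bits of the block, such that

$$\|T-T^{(k)}\|\le R^{(k)},\qquad\mathbb ER^{(k)}\le n^{-k/25},\qquad\|T^{(k)}\|_{\mathcal A},\ \|R^{(k)}\|_{\mathcal A}\le n^{2000dk}.$$

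Moreover, $R^{(k)}\ge1$ whenever the block is not $k$-good.

*Proof.* For each moderate value $c'$ of $c$, apply Lemma 4.2 to the family in (F2). Let $\rho_{x,c'}$ be the Taylor polynomial of $\rho$ in $z$ of degree $k-1$, evaluated at $z=1$. Define

$$T^{(k)}u(x)=\sum_{c'\text{ moderate}}\mathbf 1_{c=c'}\int_{|\zeta|\le\Xi}u\big(\bar y+\sqrt v\,\sigma(\bar y)\zeta\big)\rho_{x,c'}(\zeta)\,d\zeta.$$

In each summand, $\bar y$ does not depend on the bits. Cauchy's estimate gives $\int\|\rho_{x,c'}\|_{\mathcal A}\le Cke^kn^{4k}$. Lemma 3.1 gives $\sum_{c'}\|\mathbf 1_{c=c'}\|_{\mathcal A}\le n^{24dk}$, even when the sum includes all values of $c$. Hence

$$\|T^{(k)}\|_{\mathcal A}\le n^{29dk}.\tag{4}$$

If the block is $k$-good, the same Taylor polynomial belongs to the scalar family in (F1). Lemma 4.2 then gives

$$\|T-T^{(k)}\|\le n^{-k}+Ce^kn^{-k/20}\le\tfrac12n^{-k/25}.\tag{5}$$

It remains to dominate the bad events by functions of small Fourier norm. Let $\chi$ be the indicator that $c$ is not moderate, so that $\|\chi\|_{\mathcal A}\le n^{24dk}$. We have $\int|\dot c|^2=\sum(Z_\nu^\circ)^2$, and $\mathbb E e^{(Z^\circ)^2/8}\le C$ by Jensen's inequality. Therefore

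$$\mathbb E\chi\le C^k e^{-k(\log n)^{3/2}/8}\le n^{-k}.$$

Next suppose $\sum_iN_i^2>4kn^{1/10}$. Since $M+1\le2k$, there are integers $k_i\ge0$ with sum $k$ and $N_i^2\ge k_in^{1/10}$. So the indicator of this event is at most

$$P=\sum_{k_0+\dots+k_M=k}\ \prod_{i:\,k_i>0}\Big(\frac{N_i^{12}}{(k_in^{1/10})^6}\Big)^{60dk_i}.$$

The sum has at most $8^k$ terms. By independence and Lemma 3.3(b),

$$\mathbb EP\le C^kn^{-36dk},\qquad\|P\|_{\mathcal A}\le8^kn^{1860dk}.$$

Since $\|T\|=1$, (4) and (5) show that $R^{(k)}=\frac12n^{-k/25}+\chi+2n^{29dk}P$ has the required properties. ∎

### 4.4 Proof of Theorem 4.1

Write $T_j$, $T_j^{(k)}$ and $R_j^{(k)}$ for the objects of block $j$. We pass from Algorithm 1 to Brownian motion in four steps.

**Step 1: making the $\xi_j$ Gaussian.** The product law in step 1 of the algorithm has at most $2^{4n}$ atoms. Inversion with $5n$ bits therefore samples it within total variation $2^{-n}$. At a cost of $C2^{-n}$ we may assume that it is sampled exactly, so that the $\xi_j$ are independent.

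By (3) and Lemma 4.3, all blocks are $D$-good except with probability $2^{-n/25+o(n)}$. Fix such hashed bits, and let $\tilde T_j$ be the block operator with the discrete $\xi_j$. By telescoping, it suffices to bound $(\tilde T_j-T_j)T_{j+1}\cdots T_Dg$ uniformly for each $j$. We use Lemma 4.2 with $k=D$, for which $\Xi/\sqrt n\to\infty$.

For $j=D$, the bound is $C2^{-n}$. This follows from Lemma 3.1, Lemma 4.2(a), the Lipschitz property of $g$, and the Gaussian tail bound.

For $j<D$, fix the starting point, let $\Phi$ be the endpoint map of block $j$, and put

$$f(\xi)=(T_{j+1}\cdots T_Dg)(\Phi(\xi)).$$

Let $\xi\in[-2\sqrt n,2\sqrt n]^d$, and let $t\in\mathbb C^d$ with $|t|\le n^{-1/2}$. Then $|\Phi(\xi+t)-\Phi(\xi)|\le h$. Apply Lemma 4.2 to block $j+1$, with $x=\Phi(\xi)$ and $y=\Phi(\xi+t)$. It gives a holomorphic function of $t$, bounded by $Ce^D$, which is within $n^{-D}$ of $f(\xi+t)$ for real $t$.

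Let $\varphi$ be the standard Gaussian density. Multiply that function by $\varphi(\xi+t)$, take its Taylor polynomial of degree $D-1$, and sum over the grid points $\xi$ in the cube. Grid points outside the cube contribute $O(e^{-n})$. It follows that

$$Q(t)=n^{-3d}\sum_{\xi\in n^{-3}\mathbb Z^d}(f\varphi)(\xi+t)$$

is within $\eta=2^{-n/2+o(n)}$ of a real polynomial $p$ of degree less than $D$ on the real ball $|t|\le1/n$.

The function $Q$ has period $n^{-3}$ in each coordinate, and its mean is $\int f\varphi$. Put $\omega=\sup|Q-Q(0)|$. Apply Markov's polynomial inequality to $p-Q(0)$ on lines through the origin. For $t\in[0,n^{-3}]^d$, it gives

$$|p(t)-p(0)|\le\sqrt d\,n^{-3}\cdot nD^2(\omega+\eta)\le\tfrac12(\omega+\eta).$$

Thus $\omega\le2\eta+\frac12(\omega+\eta)$, and so $|Q(0)-\int f\varphi|\le\omega\le5\eta$. The same argument with $f=1$ controls the normalisation of the discrete law. The total cost of Step 1 is $2^{-n/25+o(n)}$.

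**Step 2: making the hashed bits uniform.** Put $\Delta_j^0=T_j^{(1)}$ and $\Delta_j^p=T_j^{(p+1)}-T_j^{(p)}$ for $1\le p<D$. Then $\|\Delta_j^p\|\le S_j^p$, where

$$S_j^0=1+R_j^{(1)},\qquad S_j^p=R_j^{(p)}+R_j^{(p+1)}.$$

Lemma 4.3 gives $\mathbb ES_j^p\le2n^{-p/25}$. It also bounds the $\mathcal A$-norms of $\Delta_j^p$ and $S_j^p$ by $2n^{2000d(p+1)}$.

Expand $T_1\cdots T_D$ from left to right. When the indices already chosen have sum $\bar p<D$, substitute

$$T_j=\sum_{p<D-\bar p}\Delta_j^p+\big(T_j-T_j^{(D-\bar p)}\big),$$

and stop expanding if the last term is chosen. This produces at most $(D+1)4^D$ terms, of two kinds.

A *completed* term is $\Delta_1^{p_1}\cdots\Delta_D^{p_D}$ with $\sum p_j<D$. Its $\mathcal A$-norm is at most $2^Dn^{4000dD}$.

In a *stopped* term, the unexpanded factors are Markov operators. Its operator norm is therefore at most

$$S_1^{p_1}\cdots S_{j-1}^{p_{j-1}}R_j^{(D-\bar p)}.$$

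This function also has $\mathcal A$-norm at most $2^Dn^{4000dD}$. Its factors depend on disjoint bits, so its uniform mean is at most $2^Dn^{-D/25}$.

Apply (3) to the completed terms and to the majorants of the stopped terms. We obtain

$$\big|(\tilde{\mathbb E}-\mathbb E)\,T_1\cdots T_Dg(x_0)\big|\le2^{o(n)}\big(\delta\,2^{4000dn}+2^{-n/25}\big)=2^{-n/25+o(n)}.$$

**Step 3: making the other coefficients Gaussian.** The blocks are now independent. Couple each $Z_\nu$ with a Gaussian $G_\nu$ as in Lemma 3.1. Let $e'$ be the resulting change in the path on one block. Its derivative is quadratic on each leaf, and leaves have length at least $v2^{-n}$. Hence

$$\mathbb E\sup|\dot e'|\le C(2^n/v)^{1/2}\,\mathbb E\|\dot e'\|_{L^2}\le C(2^n/v)^{1/2}(2^n2^{-4n})^{1/2}=2^{-n+o(n)}.$$

Except with probability $2^{-n/25+o(n)}$, the block is $D$-good and $\sup|\dot e'|\le2^{-n/2}$. In that case $(x,\beta,e+ze')$ is admissible for $|z|\le2^{n/2}$. By Lemma 4.2 and Cauchy's estimate, the block operators at $z=0$ and $z=1$ differ in norm by at most $2n^{-D}+Ce^D2^{-n/2}$. Telescoping over the blocks costs $2^{-n/25+o(n)}$.

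**Step 4: removing the finite depth.** The path is now the piecewise cubic approximation of a Brownian motion. On a leaf of length $\tau$, the expected matrix of its iterated integrals is $\frac\tau2I$, as it is for Stratonovich integrals. Taylor expansion shows that the one-step difference between the ODE and the SDE has mean $O(\tau^{3/2})$ and $L^2$ norm $O(\tau)$, uniformly in the starting point.

The leaves are independent, so the standard mean-square argument [MT04, §1.1] applies. Across a leaf, the mean-square error is multiplied by at most $1+C\tau$ and increased by at most $C\tau^2$. The final $L^2$ error is thus $O(2^{-n/2})$.

The four steps give a total error of $2^{-n/25+o(n)}$, which proves the upper bound.

**Lower bound.** Let $S$ be the set of the at most $2^s$ generated endpoints. For a small $c_d>0$, the balls of radius $2c_d2^{-s/d}\le1$ around $S$ have total Gaussian mass at most $1/2$. Take $g=\min(1,\operatorname{dist}(\cdot,S))$. ∎

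## 5 Application to Langevin dynamics in high dimension

Reproducing an entire law costs $d\log(1/\varepsilon)$ bits. Expectations of regular observables can be much cheaper. Consider

$$dX_t=(AX_t+F(X_t))\,dt+\Sigma\,dW_t,\qquad X_t\in\mathbb R^m,\quad W_t\in\mathbb R^d,\tag{6}$$

with no nondegeneracy assumption. In this section the norm of a matrix is its largest absolute row sum, and no constant depends on $m$ or $d$. For $f(x)=\int e^{i\theta\cdot x}\mu(d\theta)$, define

$$\|f\|_\varrho=\int e^{\varrho|\theta|_1}|\mu|(d\theta).$$

We assume that $\|A\|$, $\|\Sigma\|$ and all $\|F_i\|_\varrho$ are at most $\Lambda$.

This covers overdamped and underdamped Langevin dynamics with potential $\frac12x^\top Qx+\sum_{i,j}J_{ij}U(x_i-x_j)$, where $U$ is a cosine or a Gaussian. The symmetric matrices $Q$ and $J$ need only have bounded norm, so both sparse and mean-field interactions are allowed.

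The generator is a single VBT of depth $n$ on $[0,1]$. All its coefficients are computed by $q_{4n}$ from the bits of (B2), with $k=5n$ and $\delta=2^{-2n}$. It is explicit, and for $d\ge3$ its seed length is $O(n+\log\log d)$.

**Theorem 5.1 (Optimal seed length in high dimension).** There are $c,C>0$, depending only on $\Lambda$ and $\varrho$, such that

$$\big|\tilde{\mathbb E}\,g(X_t(w))-\mathbb E\,g(X_t)\big|\le C2^{-cn}$$

for all such equations (6), all $x_0$, all $t\in[0,1]$ and all $g$ with $\|g\|_\varrho\le1$.

Conversely, let $\varepsilon$ be small in terms of $\varrho$, and let $d\ge\log(1/\varepsilon)$. A generator with error at most $\varepsilon$ for $X=W$ and all these $g$ has seed length at least $c_\varrho(\log(1/\varepsilon)+\log\log d)$.

We first treat characters of the coefficient vector $Z=(Z_\nu)$.

**Lemma 5.2.** There is an absolute constant $C_0$ such that, for every real vector $a$,

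$$\big|(\tilde{\mathbb E}-\mathbb E)\,e^{ia\cdot Z}\big|\le3\cdot2^{-n/4}e^{C_0|a|_1}.$$

*Proof.* Let $Z_\nu^{[j]}$ be $q_j$ applied to the first $j$ bits of $Z_\nu$, so that $Z_\nu^{[0]}=0$. Then $e^{ia_\nu Z_\nu}=\sum_{j=0}^{4n}f_{\nu,j}$, where

$$f_{\nu,0}=1,\qquad f_{\nu,j}=e^{ia_\nu Z_\nu^{[j]}}-e^{ia_\nu Z_\nu^{[j-1]}}.$$

For $j\ge1$, this function depends on $j$ bits and has $L^2$ norm at most $C|a_\nu|2^{-j/2}$. By Parseval and Cauchy–Schwarz, both $f_{\nu,j}$ and $|f_{\nu,j}|$ have $\mathcal A$-norm at most $C|a_\nu|$.

Expand the product over $\nu$ in a fixed order, stopping as soon as $\sum j_\nu\ge n$. The unexpanded factors have modulus 1. Each completed term, and the modulus of each stopped term, depends on at most $5n$ bits. So (3) applies to them.

Insert the factor $2^{(5n-\sum j_\nu)/5}\ge1$ in each term. The sum of their $\mathcal A$-norms is at most

$$2^n\prod_\nu\Big(1+C|a_\nu|\sum_{j\ge1}2^{-j/5}\Big)\le2^ne^{C_0|a|_1}.$$

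Similarly, inserting $2^{(\sum j_\nu-n)/4}\ge1$ shows that the moduli of the stopped terms have total uniform mean at most $2^{-n/4}e^{C_0|a|_1}$. The error is therefore at most $(\delta2^n+2\cdot2^{-n/4})e^{C_0|a|_1}$. ∎

*Proof of Theorem 5.1.* Let $X^z$ solve (6), driven by $w$, with $zF$ in place of $F$. We bound

$$\mathcal H(z)=(\tilde{\mathbb E}-\mathbb E)\,g(X^z_t)$$

for small complex $z$, and then continue analytically to $z=1$.

*Small $z$.* Write $X^z=X^0+Y$, so that

$$Y_t=z\int_0^te^{(t-r)A}F(X^0_r+Y_r)\,dr.\tag{7}$$

Each coordinate of $w_t$ is a linear form in $Z$ whose coefficients have $\ell^1$ norm at most $C\sum_l2^{-l/2}$. By integration by parts, each coordinate of $X_t^0$ is a real constant plus a linear form with $\ell^1$ norm at most some $\Lambda'=\Lambda'(\Lambda)$.

Let $\kappa=\min(C_0,\varrho/(4\Lambda'))$. Consider the Banach algebra of functions of the real vector $Z$ with norm $\|\cdot\|_\kappa$. If all components of $Y$ have norm at most $\varrho/4$, then

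$$\big\|e^{i\theta\cdot(X^0_r+Y)}\big\|_\kappa\le e^{\varrho|\theta|_1/2}.$$

On this ball, each $F_i(X_r^0+Y)$ therefore has norm at most $\Lambda$ and is $2\Lambda/\varrho$-Lipschitz in $Y$ for the maximum norm. Integrals here are mixtures of Fourier measures, so the triangle inequality applies to them. Picard iteration solves (7) in the ball for $|z|\le z_0(\Lambda,\varrho)$, and then $\|g(X_t^z)\|_\kappa\le1$.

The left side of Lemma 5.2 is also at most 2. Interpolating the two bounds shows that it is at most $3\cdot2^{-n\kappa/(4C_0)}e^{\kappa|a|_1}$. Hence

$$|\mathcal H(z)|\le3\cdot2^{-n\kappa/(4C_0)}\qquad(|z|\le z_0).$$

*Continuation.* On the strip $|\operatorname{Im}x|_\infty\le\varrho/2$, the field $F$ is bounded and Lipschitz in the maximum norm, and $|g|\le1$. For real $z'\in[0,1]$, Grönwall's inequality gives $|X^z-X^{z'}|_\infty\le C|z-z'|$ while $X^z$ stays in the strip. This holds for every real driving path.

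Thus $\mathcal H$ is holomorphic and bounded by 2 on a neighbourhood of $[0,1]$ which depends only on $\Lambda$ and $\varrho$. Hadamard's three circles theorem, applied along a chain of discs, gives $|\mathcal H(1)|\le C2^{-cn}$.

*Uniform bits.* Under the coupling of Lemma 3.1, every coordinate of $w_t-W_t$ has $L^2$ norm at most $C2^{-n/2}$. Also $\sum_j\sup|\partial_jF_i|\le\Lambda/\varrho$ and $\sum_j\sup|\partial_jg|\le1/\varrho$. Grönwall's inequality for $\max_i\mathbb E|X^i_t(w)-X^i_t|$ bounds the remaining error by $C2^{-n/2}$.

*Lower bound.* Suppose the seed length is $s<d$. The $2^{s+1}$ functions $\prod_{i\in S}\sin x_i$, for $S\subseteq\{1,\dots,s+1\}$, are orthogonal under Gaussian measure. Their squared norms are at least $\alpha^{s+1}$, where $\alpha=(1-e^{-2})/2$. Some real combination with coefficients of Euclidean norm 1 vanishes at all generated endpoints. Its square has Gaussian mean at least $\alpha^{s+1}$, and $\varrho$-norm at most $(1+e^{2\varrho})^{s+1}$. This forces $s\ge c\log(1/\varepsilon)$, which also holds if $s\ge d$.

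Finally, suppose $d>5^{2^s}$. By the pigeonhole principle, there are $i\ne j$ with $|\sin x_i-\sin x_j|\le2/5$ at all generated endpoints. But $(\sin x_i-\sin x_j)^2$ has Gaussian mean $2\alpha>4/5$ and $\varrho$-norm at most $4e^{2\varrho}$. For small $\varepsilon$ this is impossible, so $s\ge\log_2\log_5d$. ∎

**Corollary 5.3 (Deterministic simulation).** For fixed $\Lambda,\varrho$ and $|x_0|_\infty\le\Lambda$, these expectations can be computed deterministically to accuracy $\varepsilon$ from $(\varepsilon^{-1}\log d)^{O(1)}$ evaluations of $F$ and $g$. The remaining arithmetic is polynomial in $m$, $d$ and $1/\varepsilon$.

*Proof.* Take $n=O(\log(1/\varepsilon))$ and enumerate the seeds. Every coordinate of every path has $\frac12$-Hölder constant $O(\sqrt n)$. So the Euler scheme with step $\tau$ has pathwise error $O(\sqrt{n\tau})$ in the maximum norm. ∎

## 6 Discussion and open directions

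Both theorems use analyticity. It remains open whether logarithmic seeds can be achieved explicitly for coefficients of finite smoothness. For multiplicative noise, ellipticity enters through Lemma 4.2, where one Gaussian increment smooths every direction. Extending Theorem 4.1 to Hörmander's condition would require a replacement for this step.

Theorem 4.1 concerns one prescribed terminal time, and Theorem 5.1 a fixed time horizon. Exit times and uniform-in-time bounds for Langevin Monte Carlo are natural next cases. Finally, the lower bound in Theorem 4.1 is only about $d\log_2(1/\varepsilon)$ bits. A generator with a constant close to this would give guarantees at the seed lengths used in practice.

## A Proofs of results from Sections 3 and 4

### A.1 Proof of Lemma 3.4

For a tree interval $J\subseteq I$, put

$$\Psi_J(y)=y+\sum_iV_i(y)x^i_J+\sum_{i,j}V_j'(y)V_i(y)x_J^{(2),ij}.$$

We prove the following by induction from the leaves. If $y\in\Omega_{\varrho-C_2r_J}$, then the solution across $J$ stays in $\Omega_\varrho$ and ends within $C_1r_J^3$ of $\Psi_J(y)$. On a leaf, this is Taylor's formula for a path of length at most $r_J$.

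Suppose the claim holds on both halves of $J$. Once $C_1r_*^2\le1$, the solution moves by at most $Cr_{J_-}$ across the first half, with $C$ independent of $C_1$. Choose $C_2$ so that $C_2(2^{2/5}-1)\ge C$. The induction hypothesis then applies to the second half as well.

Chen's relation and Taylor's formula give $\Psi_{J_+}\circ\Psi_{J_-}=\Psi_J+O(r_J^3)$. The derivative of $\Psi_{J_+}$ has norm at most $1+Cr_J$. So the error across $J$ is at most

$$\big((2+Cr_*)\,2^{-6/5}C_1+C\big)r_J^3.$$

This is at most $C_1r_J^3$ if $C_1$ is chosen large and then $r_*$ small. Taking $J=I$ proves the lemma. ∎

### A.2 Proof of Lemma 4.2

**The long root.** For $1\le i\le M$, put $\ell_i=|J_i|\sup_{J_i}|\dot c|$. As $\dot c$ is quadratic on $J_i$, we have $\ell_i^2\le C|J_i|\int_{J_i}|\dot c|^2$. Since $k\le M$ and $Mh\le2$,

$$\sum_i\ell_i^2\le Ch(\log n)^{3/2},\qquad\sum_i\ell_i\le C(\log n)^{3/4}.$$

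On $J_i$, the driving path with time adjoined has size $r_i=C(\ell_i+(1+a_i)|J_i|^{1/2})$. Admissibility gives $\sum_{i=1}^Mr_i^2\le n^{-4/5+o(1)}$.

Define real points by $\bar y_0=x$ and $\bar y_i=\bar y_{i-1}+\sigma(\bar y_{i-1})c_{J_i}$, and set $\bar y=\bar y_M$. Let $y_0=y$, and let $y_i$ be the solution at the end of $J_i$. Since $\beta_{J_i}=0$, Lemma 3.4 gives

$$y_i=y_{i-1}+\sigma(y_{i-1})c_{J_i}+O(r_i^2).$$

Here the drift and $e$ contribute $O(|J_i|)$, which is included in $O(r_i^2)$. By induction, the $y_i$ stay in $\Omega_{\varrho/2}$ and

$$\|y_i-\bar y_i\|\le C\Big(h+\sum_jr_j^2\Big)e^{C\sum_j\ell_j}\le n^{-4/5+o(1)}.\tag{8}$$

**The short root.** For $\xi\in\mathcal B^d$ with $\|\xi\|<4\Xi$, the driving path has size $r_0$ on $J_0$, where $r_0^2\le kn^{1/5+o(1)}v\to0$. Hence

$$\Phi(\xi)=y_M+\sqrt v\,\sigma(y_M)\xi+O(r_0^2).$$

Recall that $\sqrt v=n^{-3/4}$ and $k\le n$. By (8), each of

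$$v^{-1/2}\|y_M-\bar y\|,\qquad\|(\sigma(y_M)-\sigma(\bar y))\xi\|,\qquad v^{-1/2}r_0^2$$

is at most $n^{-1/20+o(1)}\sqrt k$. Using the bounded right inverse $\sigma^\top(\sigma\sigma^\top)^{-1}$ at $\bar y$, we can therefore write

$$\Phi(\xi)=\bar y+\sqrt v\,\sigma(\bar y)\big(\xi+\Theta(\xi)\big),\qquad\|\Theta(\xi)\|\le n^{-1/25}\sqrt k.\tag{9}$$

Solutions of ODEs depend holomorphically on parameters, so $\Theta$ is holomorphic in $\xi$ and in the triple. Cauchy's estimate gives $\|\Theta'\|\le n^{-1/10}$ for $\|\xi\|\le3\Xi$. This proves (a).

**The density.** For real $|\zeta|\le\Xi$, the map $\xi\mapsto\zeta-\Theta(\xi)$ is a contraction of the ball $\|\xi\|\le3\Xi$. Let $\xi(\zeta)$ be its fixed point, which is holomorphic in the triple. Define

$$\rho(\zeta)=\frac{(2\pi)^{-d/2}\exp\big(-\frac12\sum_i\xi_i(\zeta)^2\big)}{\det\big(I+\Theta'(\xi(\zeta))\big)},$$

where $\Theta'$ is the $d\times d$ matrix of partial derivatives. The denominator is $1+O(n^{-1/10})$, so it is invertible in $\mathcal B$. With $\vartheta=\|\xi(\zeta)-\zeta\|\le n^{-1/25}\sqrt k$, we get

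$$\|\rho(\zeta)\|\le C\exp\big(-\tfrac12|\zeta|^2+|\zeta|\vartheta+\tfrac12\vartheta^2\big)\le Ce^{k-|\zeta|^2/4}.$$

Evaluation at a bit string is a contractive algebra homomorphism. By uniqueness of the ODE solution and of the fixed point, it commutes with the construction. This proves (b).

For a real triple, $\zeta\mapsto\xi(\zeta)$ is a diffeomorphism onto a set containing $\{|\xi|\le\Xi/2\}$. By (9) and a change of variables, the integral in (c) equals the expectation of $u(\Phi(\xi))$ restricted to that set. The omitted mass is at most

$$\mathbb P(|\xi|>\Xi/2)\le Ce^{-kn^{1/5}/16}\le n^{-k}.$$

This proves (c). ∎
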